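# Sample complexity of rejecting a common subspace through structural zeros in logratio-normal compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups of compositions with different structural zeros can have a common principal subspace only if their leading components are logcontrasts of the $M$ parts present in both. We determine how many observations are needed to detect that this condition fails. The groups are logratio-normal and of equal size, the subspace has fixed dimension, and the leading and the remaining eigenvalues lie in two known disjoint intervals. Under the alternative, some leading direction has squared loading at least $\rho$ outside the logcontrasts of the common parts.

Let $Q$ be the larger of the two numbers of structural zeros. For $Q\le M$, the minimax sample size has order $Q^{1/r}M^{1-1/r}$, where the integer $r$ is a step function of $\rho$ whose jumps are given by Chebyshev polynomials. For $Q>M$, it has order $M+\sqrt Q$ or $M$, according to another explicit threshold. The lower and upper bounds agree up to constant factors for every fixed $\rho$, jump points included. The parametric test of Porro, Rapallo and Sommariva (2025) needs at least order $M$ observations, so it is suboptimal whenever $Q=o(M)$.

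## 1. Introduction

Principal component analysis of compositional data is carried out on logratios (Aitchison, 1983), and therefore requires every part to be positive. A part that is absent by nature from a group of observations, as a bacterial taxon may be from a body site, is called a *structural zero*. With two groups $\mathcal Y$ and $\mathcal Z$, the dataset takes the form
$$
\begin{pmatrix}\mathcal Y^{(1)}&\mathcal Y^{(2)}&\mathbf 0\\ \mathcal Z^{(1)}&\mathbf 0&\mathcal Z^{(2)}\end{pmatrix}.
$$
Here $M$ parts are present in both groups, $Q_2$ only in $\mathcal Y$, and $Q_1$ only in $\mathcal Z$. We write $Q=\max(Q_1,Q_2)$.

Porro, Rapallo and Sommariva (2025) ask whether the first $K$ principal components of the two groups span the same subspace. They embed both systems of logratio coordinates in one space, extend the eigenvalue statistic of Schott (1988), and approximate its null distribution for large samples. In many applications the parts outnumber the observations. This raises the question of how small the samples can be, for their test or for any other.

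At first sight the answer is of order $M$. Tests on principal subspaces in growing dimension are usually built from sample eigenvectors (Silin and Fan, 2020; Bao et al., 2022; see Brahma et al., 2026, for network data). However, a bounded spike in an unknown direction cannot even be detected when the sample size is a small fraction of the dimension (Onatski et al., 2013; Perry et al., 2018). Structural zeros change the picture. They force the leading components to vanish on *known* coordinates under the null hypothesis, and this can be refuted without estimating any component.

Our main result, Theorem 1, gives the exact order of the sample size needed for such a refutation. It assumes logratio-normality, equal group sizes, fixed $K$, and known intervals for the eigenvalues. For $Q\le M$, as the loading to be detected decreases, the sample size passes through the values
$$
Q,\qquad Q^{1/2}M^{1/2},\qquad Q^{1/3}M^{2/3},\qquad Q^{1/4}M^{3/4},\qquad\dots
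$$
and we locate every jump. Theorem 2 shows that the parametric test of Porro et al. misses all of these gains.

The closest earlier work is that of Kong and Valiant (2017, 2018). Their second paper estimates the unexplained variance of a single response from $n=o(d)$ observations of $d$ covariates. It estimates a $j$-th spectral moment with error of order $d^{(j-1)/2}/n^{j/2}$ and combines the moments by polynomial approximation. It also gives lower bounds describing how the exponent of $d$ approaches one as the target error vanishes. For $Q=1$ our test is an application of their method. To our knowledge, the matching lower bound at each degree, the exact jump points and the dependence on $Q$ are new.

The duality between polynomial approximation and moment matching is a standard source of lower bounds (Lepski et al., 1999; Wu and Yang, 2019). Moment-matched random ensembles have recently been used for quantum states by Fanizza et al. (2026) and, with truncated Gaussian priors, by Liu (2026). The difficulty here is that for $r\ge3$ both of our mixtures can be distinguished from white noise, so they cannot be compared through it. We instead choose a prior that cancels the determinant in the likelihood, which makes the remaining integral Gaussian.

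Section 2 sets out the model. Section 3 states the results and describes the test. Section 4 evaluates the thresholds in two examples, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Principal subspaces of compositional data with structural zeros

### 2.1. Logratio coordinates and the null hypothesis

In each group, list the $M$ common parts first and apply to the positive parts the isometric logratio transformation (Egozcue et al., 2003)
$$
\tilde x_i=\sqrt{\frac{i}{i+1}}\,\log\frac{x_{i+1}}{(x_1\cdots x_i)^{1/i}} .
$$
The first $m=M-1$ coordinates involve only the common parts, and we call them *shared*. We call the others *exclusive*. Group $\mathcal Y$ has $Q_2$ exclusive coordinates and group $\mathcal Z$ has $Q_1$.

We observe two independent samples of $n$ independent compositions each. Their coordinates are normal, with unknown means and unknown covariance matrices $\Omega_{\mathcal Y}$ and $\Omega_{\mathcal Z}$.

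Following Porro et al. (2025), we embed both groups in $\mathbb R^{m+Q_2+Q_1}$ by inserting zeros at the exclusive coordinates of the other group. The *principal subspace* of a group is spanned by its $K$ leading eigenvectors, where $K\le m$. The null hypothesis is
$$
H_0:\ \text{the two embedded principal subspaces coincide.}
$$

### 2.2. Covariance class and separated alternatives

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.** Fix $0<a<b<\lambda<L$. A covariance matrix is *admissible* if its $K$ largest eigenvalues lie in $[\lambda,L]$ and all the others lie in $[a,b]$.

Both covariance matrices are assumed admissible. The four endpoints are known, and the matrices are otherwise arbitrary.

**Definition 2.** Consider a group with $q$ exclusive coordinates and covariance matrix $\Omega$. Let $\Pi$ be the orthogonal projector onto its principal subspace, and let $P$ be the $(m+q)\times q$ matrix whose columns are the exclusive coordinate vectors. The *exclusive loading* is
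$$
\ell(\Omega)=\|P'\Pi P\|,
$$
with $\ell(\Omega)=0$ if $q=0$.

Thus $\ell(\Omega)$ is the largest squared length that a unit vector of the principal subspace has on the exclusive coordinates. The two embedded coordinate spaces intersect only in the shared coordinates, so under $H_0$ both exclusive loadings vanish. For $\rho\in(0,1]$ we consider the alternative
$$
H_1(\rho):\ \max\{\ell(\Omega_{\mathcal Y}),\ell(\Omega_{\mathcal Z})\}\ge\rho .
$$

**Definition 3.** The *risk* of a test is its largest rejection probability under $H_0$ plus its largest acceptance probability under $H_1(\rho)$. The minimax risk $\mathcal R_n(\rho)$ is the infimum of the risk over all tests, randomized ones included.

A test that ignores the data has risk one.

## 3. Sample size for testing a common subspace

**Definition 4.** Let $p_j$ be the Chebyshev polynomial of degree $j$ on $[a,b]$, that is,
$$
p_j(t)=\cos\Big(j\arccos\frac{2t-a-b}{b-a}\Big),\qquad t\in[a,b].
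$$
The *critical loadings* are
$$
\rho_j=\frac{2}{1+p_j(\lambda)}\quad(j\ge0),\qquad\qquad \bar\rho=\frac{L-\lambda}{L-b}.
$$

The sequence $1=\rho_0>\rho_1>\rho_2>\cdots$ decreases to zero.

**Theorem 1.** *In the model of Section 2, fix $a,b,\lambda,L,K$, together with $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. Let $r\ge1$ be the integer such that $\rho_r<\rho\le\rho_{r-1}$, and put*
$$
n_*=\min(Q,m)^{1/r}\,m^{1-1/r}+\sqrt Q\;\mathbf 1\{\rho\le\bar\rho\}. \tag{1}
$$
*There are constants $c_*,C_*>0$, depending only on the fixed quantities, such that for all $m\ge K$, $Q\ge1$ and $n\ge1$:*

*(i) if $n\le c_*n_*$, then $\mathcal R_n(\rho)\ge1-\varepsilon$;*

*(ii) if $n\ge C_*n_*$, then $\mathcal R_n(\rho)\le\varepsilon$.*

The two parts are proved in Appendices A.2 and A.3.

*Remark 1.* For $\rho\le\bar\rho$, Eq. (1) has three regimes. The sample size grows like $Q^{1/r}M^{1-1/r}$ up to $Q=M$, stays of order $M$ up to $Q=M^2$, and then grows like $\sqrt Q$.

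Comparing exponents in Theorem 1 gives the exact detection limit when the sample size is a power of the number of parts.

**Corollary 1.** *In the setting of Theorem 1, let $M\to\infty$ with $Q\asymp M^\gamma$ and $n\asymp M^\beta$, where $0\le\gamma<\beta<1$. Suppose that $j<(1-\gamma)/(1-\beta)<j+1$ for an integer $j$. Then $\mathcal R_n(\rho)\to0$ if $\rho>\rho_j$, and $\mathcal R_n(\rho)\to1$ if $\rho\le\rho_j$.*

### 3.1. A test attaining the bound

Under $H_0$ the exclusive coordinates lie in the span of eigenvectors with eigenvalues in $[a,b]$, where $|p_r|\le1$. Hence $\|P'p_r(\Omega)P\|\le1$. An exclusive loading above $\rho_r$ violates this inequality. Algorithm 1 checks it with an unbiased estimate of $P'p_r(\Omega)P$.

> **Algorithm 1.** Chebyshev test for a group with $1\le q\le m$ exclusive coordinates.
>
> **Input:** the logratio coordinates of the group; $a,b,\lambda,\rho$.
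>
> 1. Find $r$ with $\rho_r<\rho\le\rho_{r-1}$ and expand $p_r(t)=\sum_{j=0}^r\pi_jt^j$.
> 2. Form $r$ disjoint batches of $\lfloor n/r\rfloor$ observations and compute their sample covariance matrices $S_1,\dots,S_r$.
> 3. Compute $\widehat A=\pi_0I_q+\sum_{j=1}^r\pi_j\,P'S_1\cdots S_jP$.
>
> **Output:** reject $H_0$ if $\|\widehat A\|>\rho/\rho_r$.

A group with $q>m$ is treated differently. We estimate a candidate subspace from the shared coordinates alone and use fresh observations to check that it is nearly invariant and has large variance (Appendix A.3). The null hypothesis is rejected if either group rejects it.

### 3.2. When order $M$ observations are unavoidable

For equal group sizes, the statistic of Porro et al. (2025) is
$$
T=(n-1)\sum_{i=1}^K\big\{\lambda_i(S_{\mathcal Y})+\lambda_i(S_{\mathcal Z})-\lambda_i(S_{\mathcal Y}+S_{\mathcal Z})\big\},
$$
where $S_{\mathcal Y},S_{\mathcal Z}$ are the embedded sample covariance matrices and $\lambda_i$ denotes the $i$-th largest eigenvalue.

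**Definition 5.** A test is *rotation invariant* if it depends on the data only through the inner products among the $2n$ embedded observations.

*Remark 2.* Every test based on $T$ and on the three spectra above is rotation invariant. So is the parametric test of Porro et al. Besides those spectra, its critical value uses only inner products between eigenvectors of the three matrices, and eigenvectors with eigenvalue zero contribute nothing.

**Theorem 2.** *In the setting of Theorem 1, there is $c_*>0$, depending only on the fixed quantities, such that every rotation-invariant test has risk at least $1-\varepsilon$ when $n\le c_*m$.*

For $Q\le m$, such tests therefore need at least order $(m/Q)^{1/r}$ times the optimal sample size.

The next result shows that the gain requires both an exclusive loading and some knowledge of the eigenvalue levels. Its first part also covers all directions of departure from $H_0$.

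**Theorem 3.** *Consider the setting of Theorem 1.*

*(i) Let $\rho\le\bar\rho$. Replace $H_1(\rho)$ by the alternative that the largest principal angle between the two embedded subspaces has squared sine at least $\rho$. Then Theorem 1 holds with $n_*=m+\sqrt Q$.*

*(ii) Keep $H_1(\rho)$, but replace admissibility by the condition $\lambda_K(\Omega)\ge\kappa\lambda_{K+1}(\Omega)$ for a fixed $\kappa>1$. Then the minimax risk is at least $1-\varepsilon$ when $n\le c_*m$, where $c_*>0$ depends only on $\kappa,K,\varepsilon$.*

Theorems 2 and 3 are proved in Appendix A.4.

## 4. Numerical example

The spectra in the simulation study of Porro et al. (2025) are admissible with $K=2$, $a=0.01$, $b=1$, $\lambda=5$ and $L=10$. Table 1 evaluates Definition 4 for these values, and also for the narrower gap $\lambda=1.25$. No simulation is involved.

| $r$ | Order of the sample size for $\rho_r<\rho\le\rho_{r-1}$ | $\rho_r$ for $\lambda=5$ | $\rho_r$ for $\lambda=1.25$ |
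|---|---|---|---|
| 1 | $Q$ | 0.198 | 0.798 |
| 2 | $Q^{1/2}M^{1/2}$ | 0.0121 | 0.441 |
| 3 | $Q^{1/3}M^{2/3}$ | 0.00067 | 0.198 |
| 4 | $Q^{1/4}M^{3/4}$ | 0.000037 | 0.080 |

*Table 1. Critical loadings and minimax sample sizes for $Q\le M$.*

Suppose that $Q$ is bounded, $\lambda=1.25$ and $n\asymp M^{0.7}$. By Corollary 1, a loading of $0.20$ can be detected with risk tending to zero. Against a loading of $0.19$, the minimax risk tends to one, and it still does so with $n\asymp M^{0.74}$.

## 5. Discussion

Within the model of Section 2, structural zeros allow a common subspace to be rejected from samples too small to estimate it. Theorem 1 quantifies this gain. Theorem 2 shows that it is lost if one embeds the data and then forgets which coordinates were exclusive.

The lower bound of Theorem 1 applies to every procedure, including bootstrap tests, and to every nonparametric model containing ours. The upper bound is proved only under logratio-normality. Theorem 2 does not cover the bootstrap critical value of Porro et al., which can depend on the coordinate system, and we have not determined the sample size their statistic needs when $Q$ is much larger than $M$.

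The constants in Theorem 1 are not optimized, so the result describes growth rates and is not a design rule for a particular study. Growing $K$, vanishing $\rho$ and very unequal group sizes are not treated. In the last case the larger group may reveal the common subspace, and the answer can change.

## Appendix A. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,b,\lambda,L,K,\rho$ and may change from line to line. We write $\mathrm{TV}$ for total variation distance.

### A.1. Auxiliary results

We use three classical facts.

**(F1)** (Vershynin, 2018, Chapter 4.) If $N$ is a $u\times v$ standard Gaussian matrix, then
$$
\mathbb E\|N\|^2\le C(u+v),\qquad \mathbb E\|N'N-uI\|\le C(\sqrt{uv}+v).
$$
By Jensen's inequality, the first bound holds with an extra factor $\sigma^2$ for any centred Gaussian matrix whose entries have joint covariance at most $\sigma^2I$.

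**(F2)** (Davis and Kahan, 1970.) Let $\Pi$ be a spectral projector of a symmetric matrix $\Omega$ whose eigenvalues on $\ker\Pi$ are at most $b$. If $U$ has orthonormal columns and $D\succeq(b+g)I$ with $g>0$, then
$$
\|(I-\Pi)U\|\le\|\Omega U-UD\|/g .
$$
In particular, a symmetric perturbation $E$ moves a leading spectral projector by at most $2\|E\|$ divided by the eigengap.

**(F3)** (Brascamp and Lieb, 1976.) If a probability measure on a convex body has density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/2$, then $\operatorname{Var}\psi\le2\,\mathbb E|\nabla\psi|^2$ for smooth $\psi$.

The first lemma collects standard second-moment calculations (Ingster and Suslina, 2003; Verzelen and Villers, 2010; Perry et al., 2018).

**Lemma 1.** *Let $N$ be an $n\times q$ standard Gaussian matrix and $h$ an independent uniform unit vector in $\mathbb R^q$.*

*(i) For fixed $\xi\in\mathbb R^n$, $\mathrm{TV}(N+\xi h',N)\le|\xi|^2\sqrt{2/q}$.*

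*(ii) For independent $\xi\sim\mathcal N(0,\theta I_n)$, $\mathrm{TV}(N+\xi h',N)\le\theta\sqrt{2n/q}$.*

*(iii) Let $\Delta$ be a symmetric $n\times n$ matrix with $\|\Delta\|\le1/2$. If, given $h$, $\operatorname{vec}Y\sim\mathcal N(0,I+hh'\otimes\Delta)$, then $\mathrm{TV}(Y,N)\le2\|\Delta\|_F/\sqrt q$.*

*Proof.* Let $\zeta$ be the inner product of two independent copies of $h$. Its even moments are bounded by those of $\mathcal N(0,1/q)$. Hence
$$
\mathbb Ee^{t\zeta}\le e^{t^2/(2q)},\qquad \mathbb Ee^{s\zeta^2}\le(1-2s/q)^{-1/2}\quad(0\le s<q/2).
$$
In each case we find $x$ such that $1+\chi^2\le(1-x)^{-1/2}$ whenever $x\le1/2$. Since $\mathrm{TV}\le\min(1,\frac12\sqrt{\chi^2})$, this gives $\mathrm{TV}\le\sqrt{2x}$ for every value of $x$.

In (i), $1+\chi^2=\mathbb Ee^{|\xi|^2\zeta}$, and we take $x=|\xi|^4/q$.

In (ii), condition on $|\xi|$ and average over the direction of $\xi$. This gives $1+\chi^2\le\mathbb E\exp\{|\xi|^4\zeta^2/(2n)\}$, so we take $x=|\xi|^4/(nq)$. Averaging $\sqrt{2x}$ over $|\xi|$ proves the claim.

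In (iii), Gaussian integration gives
$$
1+\chi^2=\mathbb E\det(I-\zeta^2\Delta^2)^{-1/2}\le\mathbb E\exp(\zeta^2\|\Delta\|_F^2),
$$
and we take $x=2\|\Delta\|_F^2/q$. ∎

**Lemma 2.** *Let $\nu S_1,\dots,\nu S_j$ be independent $d\times d$ Wishart matrices with $\nu$ degrees of freedom and scale $\Omega$, where $\|\Omega\|\le L$. Let $U$ be a fixed matrix with $s\le\nu$ orthonormal columns. Then, with $C$ depending only on $j$ and $L$,*
$$
\mathbb E\|U'(S_1\cdots S_j-\Omega^j)U\|\le C\sqrt{s/\nu}\,\big(1+\sqrt{d/\nu}\big)^{j-1}.
$$

*Proof.* Write $S=\Omega^{1/2}N'N\Omega^{1/2}/\nu$ with $N$ standard Gaussian. We claim that, for fixed $d\times s$ matrices $V_1,V_2$,
$$
\mathbb E\|V_1'(S-\Omega)V_2\|\le C\|V_1\|\|V_2\|\sqrt{s/\nu},\qquad \mathbb E\|SV_2\|\le C\|V_2\|\big(1+\sqrt{d/\nu}\big). \tag{A.1}
$$
The first bound is (F1) applied on the span of the columns of $\Omega^{1/2}V_1$ and $\Omega^{1/2}V_2$, which has dimension at most $2s$.

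For the second, rotate so that the range of $\Omega^{1/2}V_2$ lies in the first $s$ coordinates, and split $N=(N_1,N_2)$ accordingly. Then
$$
\nu\|SV_2\|\le L\|V_2\|\big(\|N_1\|^2+\|N_2'N_1\|\big).
$$
By (F1), $\mathbb E\|N_1\|^2\le C\nu$ and $\mathbb E(\|N_2'N_1\|\mid N_1)\le C\sqrt d\,\|N_1\|$. This proves (A.1).

Now use the identity
$$
S_1\cdots S_j-\Omega^j=\sum_{i=1}^j\Omega^{i-1}(S_i-\Omega)S_{i+1}\cdots S_j .
$$
In the $i$-th term, apply the first bound of (A.1) conditionally, with $V_1=\Omega^{i-1}U$ and $V_2=S_{i+1}\cdots S_jU$. Then apply the second bound $j-i$ times. ∎

**Lemma 3.** *Let $r\ge2$. For every sufficiently small $\eta>0$ there are probability measures $\mu_0,\mu_1$, with at most $2r$ atoms each, such that:*

*(i) $\mu_1$ has an atom at $\lambda+\eta$ of mass at least $\rho_{r-1}+\eta$, and all other atoms of both measures lie in $[a+\eta,b-\eta]$;*

*(ii) their moments of order at most $r-2$ agree, and their moments of order $r-1$ differ by at most $C\eta$.*

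*Proof.* For $j\ge0$, let $p_{j,\eta}$ be the Chebyshev polynomial of $[a+\eta,b-\eta]$, and put
$$
\rho_{j,\eta}=\frac{2}{1+p_{j,\eta}(\lambda+\eta)}=\rho_j+O(\eta).
$$
Choose nodes $b-\eta=t_0>\dots>t_j$ in that interval with $p_{j,\eta}(t_l)=(-1)^l$. Lagrange interpolation gives $p(\lambda+\eta)=\sum_l\omega_lp(t_l)$ for every polynomial $p$ of degree at most $j$, and $\omega_l$ has sign $(-1)^l$. Taking $p=1$ and $p=p_{j,\eta}$ shows that
$$
\sum_{l\text{ even}}\omega_l=1+\sum_{l\text{ odd}}|\omega_l|=1/\rho_{j,\eta}.
$$
Therefore
$$
\mu_0^{(j)}=\rho_{j,\eta}\sum_{l\text{ even}}\omega_l\delta_{t_l},\qquad 
\mu_1^{(j)}=\rho_{j,\eta}\Big(\delta_{\lambda+\eta}+\sum_{l\text{ odd}}|\omega_l|\delta_{t_l}\Big)
$$
are probability measures whose moments agree up to order $j$.

Set $\mu_i=(1-C_1\eta)\mu_i^{(r-1)}+C_1\eta\,\mu_i^{(r-2)}$. Then (ii) holds. The mass of $\mu_1$ at $\lambda+\eta$ is at least $\rho_{r-1}-C\eta+C_1\eta(\rho_{r-2}-\rho_{r-1})$, with $C$ independent of $C_1$. A large enough constant $C_1$ gives (i). ∎

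### A.2. Proof of Theorem 1(i)

If two priors are supported on $H_0$ and on $H_1(\rho)$, then $\mathcal R_n(\rho)$ is at least one minus the total variation distance between the resulting laws of the data. It suffices to treat the two terms of Eq. (1) separately.

We make the following reductions.

- All means are zero, and by symmetry $\mathcal Y$ is the group with $Q$ exclusive coordinates.
- The data are rescaled so that $a<1<b$. This does not change the critical loadings.
- In both groups, the first $K-1$ shared coordinates have variance $\lambda$ and are independent of everything else. This reduces the problem to $K=1$, with $m$ replaced by $m-K+1\ge m/K$. We continue to write $m$.

Suppose that a covariance matrix acts as the identity on a subspace $E$. By inserting a *hidden spike* in $E$ we mean adding $(\lambda-1)ww'$, with $w$ uniform on the unit sphere of $E$. By Lemma 1(ii), inserting a hidden spike in one group, or the same one in both groups, changes the law of the data by at most
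$$
C\sqrt{n/\dim E} \tag{A.2}
$$
in total variation.

**The term $\sqrt Q$.** Let $\rho\le\bar\rho$. Let $e$ be a shared coordinate vector, $h$ a uniform unit vector on the exclusive coordinates of $\mathcal Y$, and $u=\sqrt{1-\rho}\,e+\sqrt\rho\,h$. Take $\Omega_{\mathcal Z}=bI+(\lambda-b)ee'$ and compare
$$
\Omega_{\mathcal Y}=bI+(1-\rho)(L-b)ee'\qquad\text{with}\qquad\Omega_{\mathcal Y}=bI+(L-b)uu'.
$$
The first pair is admissible because $\rho\le\bar\rho$, and it satisfies $H_0$. The second satisfies $H_1(\rho)$.

The data matrices of $\mathcal Y$ can be written as $\sqrt b\,N+\sqrt{(1-\rho)(L-b)}\,\xi e'$ and $\sqrt b\,N+\sqrt{L-b}\,\xi u'$, with $\xi\sim\mathcal N(0,I_n)$. Conditioning on $\xi$ and applying Lemma 1(i) to the exclusive columns gives $\mathrm{TV}\le Cn/\sqrt Q$.

**The first term when $r=1$.** Start from identity covariance matrices. For $H_0$, insert the same hidden spike in the shared coordinates of both groups. For the alternative, insert independent hidden spikes in the exclusive coordinates of $\mathcal Y$ and in the shared coordinates of $\mathcal Z$. By (A.2), $\mathrm{TV}\le C\sqrt{n/\min(Q,m)}$.

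**The first term when $r\ge2$.** We use $q\le Q$ exclusive coordinates of $\mathcal Y$ and let the others be independent standard normal variables. Put $\tau=\sqrt{(n+q)/m}$. We show that there is a constant $\eta_0\in(0,1)$ such that, whenever $\tau\le\eta\le\eta_0$, there are priors with
$$
\mathrm{TV}\le C\Big(\frac\tau\eta+\eta^{r-1}\sqrt{\frac nq}\Big). \tag{A.3}
$$
The constants below do not depend on $\eta$.

*Step 1: the covariance matrices.* Take $\mu_0,\mu_1$ from Lemma 3. Choose a symmetric matrix $\Gamma_i$ whose eigenvalues are the atoms of $\mu_i$ and whose unit eigenvectors have squared first entries equal to the corresponding masses. Put $B_i=\Gamma_i^{-1}-I$. Then
$$
(\Gamma_i^{\,k})_{11}=\int t^k\,d\mu_i(t),\qquad \|B_i\|\le C,\qquad B_i\succeq-(1-1/L)I. \tag{A.4}
$$

Fix a model $i\in\{0,1\}$. Give the first exclusive coordinate the type $i_1=i$, and the others the type $i_j=0$. Let $W=(W_1,\dots,W_q)$, where $W_j$ has $m$ rows and one column fewer than $\Gamma_{i_j}$ (possibly none). The total number $\bar q$ of columns satisfies $\bar q\le2rq\le m/2$ if $\eta_0$ is small. Define a symmetric matrix $\Theta_W$ by the quadratic form
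$$
(x,y)\longmapsto|x|^2+|y|^2+\sum_{j=1}^q(y_j,\;x'W_j)\,B_{i_j}\,(y_j,\;x'W_j)',\qquad x\in\mathbb R^m,\ y\in\mathbb R^q .
$$
If $W'W=I$, then $\Theta_W^{-1}$ is an orthogonal direct sum of the matrices $\Gamma_{i_j}$ and an identity matrix. The first basis vector of the $j$-th summand is the $j$-th exclusive coordinate vector.

Let $\mathcal A=\{W:\|W'W-I\|\le c_1\eta\}$. Each $W\in\mathcal A$ is within $c_1\eta$ of its orthonormal polar factor $\overline W$. Since the matrices $B_{i_j}$ form a block-diagonal matrix of bounded norm,
$$
\|\Theta_W^{-1}-\Theta_{\overline W}^{-1}\|\le Cc_1\eta .
$$
Choose the constant $c_1$ small. By Weyl's inequality, (F2) and Lemma 3(i), the following holds on $\mathcal A$:

- In model 0, all eigenvalues of $\Theta_W^{-1}$ lie in $[a,b]$.
- In model 1, $\Theta_W^{-1}$ is admissible and has exclusive loading at least $\rho_{r-1}\ge\rho$.

*Step 2: the priors.* Let $X\in\mathbb R^{n\times m}$ and $Y\in\mathbb R^{n\times q}$ hold the shared and exclusive coordinates of the sample from $\mathcal Y$. Consider the possibly infinite measure $\mathbb M_i$ on triples $(W,X,Y)$ with Lebesgue density
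$$
\exp\Big\{-\frac m2\|W\|_F^2-\frac12\operatorname{tr}\big[(X,Y)\,\Theta_W\,(X,Y)'\big]\Big\}. \tag{A.5}
$$
Let $\mathbb P_i$ be its normalized restriction to $\{W\in\mathcal A\}$. Under $\mathbb P_i$, the matrix $W$ has density proportional to $e^{-m\|W\|_F^2/2}(\det\Theta_W)^{-n/2}$ on $\mathcal A$. Given $W$, the rows of $(X,Y)$ are independent $\mathcal N(0,\Theta_W^{-1})$.

For the null prior, draw $W$ from $\mathbb P_0$ and start from $\Omega_{\mathcal Y}=\Theta_W^{-1}$ and $\Omega_{\mathcal Z}=I$. Insert the same hidden spike in both groups, in the space of shared directions orthogonal to the columns of $W$. The resulting pair is admissible and satisfies $H_0$ exactly.

For the alternative prior, draw $W$ from $\mathbb P_1$. Let $\Omega_{\mathcal Y}$ be $\Theta_W^{-1}$ conjugated by an independent uniform orthogonal transformation of the $q$ exclusive coordinates. Let $\Omega_{\mathcal Z}$ be the identity with an independent hidden spike in the shared coordinates. This pair satisfies $H_1(\rho)$.

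By (A.2), applied conditionally on $W$, deleting the hidden spikes costs at most $C\tau$. The sample from $\mathcal Z$ is then independent white noise in both models. It remains to compare the law of $(X,Y)$ under $\mathbb P_0$ with that of $(X,YO')$ under $\mathbb P_1$, where $O$ is an independent uniform orthogonal matrix.

*Step 3: integrating out $W$.* Put $G=XX'/m$ and $s_0=1+1/(2L)$. The set $\mathcal B=\{X:\|G\|\le s_0\}$ is a convex body. For $s\in[0,s_0]$, define
$$
J_s=\operatorname{diag}(1,\sqrt s,\dots,\sqrt s),\qquad D_i(s)=I+J_sB_iJ_s .
$$
By (A.4), $I/(2L)\preceq D_i(s)\preceq CI$.

Fix $X\in\mathcal B$, with singular value decomposition $X=\sum_{l=1}^n\sqrt{ms_l}\,\xi_l\zeta_l'$. Let $\Pi_X^\perp$ be the projector onto the orthogonal complement of $\zeta_1,\dots,\zeta_n$. Write $Y_j$ for the $j$-th column of $Y$, and set
$$
v_{jl}=\big(\xi_l'Y_j,\ \sqrt m\,\zeta_l'W_j\big)'.
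$$
Then $-2$ times the exponent in (A.5) equals
$$
\|X\|_F^2+m\|\Pi_X^\perp W\|_F^2+\sum_{j=1}^q\sum_{l=1}^nv_{jl}'D_{i_j}(s_l)\,v_{jl}. \tag{A.6}
$$
The Jacobian of this change of variables does not depend on $X$. Hence $\mathbb M_i$ is finite on $\{X\in\mathcal B\}$. Let $\mathbb Q_i$ be its normalized restriction to that set, and define
$$
V_i(s)=\tfrac12\log\det D_i(s),\qquad f_i(s)=\big(D_i(s)^{-1}\big)_{11}.
$$
Eq. (A.6) gives the following description of $\mathbb Q_i$.

(a) Given $X$, the vectors $v_{jl}$ are independent $\mathcal N(0,D_{i_j}(s_l)^{-1})$, and $\sqrt m\,\Pi_X^\perp W$ is standard Gaussian on the range of $\Pi_X^\perp$.

(b) In particular, given $X$, the columns $Y_j$ are independent $\mathcal N(0,f_{i_j}(G))$.

(c) The density of $X$ on $\mathcal B$ is proportional to
$$
\exp\big\{-\tfrac12\|X\|_F^2-(q-1)\operatorname{tr}V_0(G)-\operatorname{tr}V_i(G)\big\}.
$$

*Step 4: $\mathbb P_i$ is close to $\mathbb Q_i$.* Under $\mathbb P_i$, given $W$, split the rows of $X$ along the range of $W$ and its complement. Then $XX'=NN'+X_1X_1'$. Here $N$ is standard Gaussian of size $n\times(m-\bar q)$, and $X_1$ has $n$ independent Gaussian rows in $\mathbb R^{\bar q}$ with covariance at most $LI$. By (F1), $\mathbb E\|G-I\|\le C\tau$, so
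$$
\mathbb P_i(\|G-I\|>\eta)\le C\tau/\eta. \tag{A.7}
$$
In particular $\mathbb P_i(X\notin\mathcal B)\le C\tau/\eta$, provided $\eta_0\le1/(2L)$.

Under $\mathbb Q_i$, given $X$, property (a) gives $mW'W=N'N+W_*'W_*$. Now $N$ is standard Gaussian of size $(m-n)\times\bar q$, and $W_*$ has $n$ independent centred Gaussian rows with covariance at most $2LI$. By (F1), $\mathbb E\|W'W-I\|\le C\tau$, so $\mathbb Q_i(W\notin\mathcal A)\le C\tau/\eta$.

The measures $\mathbb P_i$ and $\mathbb Q_i$ coincide after conditioning on $\{W\in\mathcal A,\ X\in\mathcal B\}$. Therefore
$$
\mathrm{TV}(\mathbb P_i,\mathbb Q_i)\le C\tau/\eta. \tag{A.8}
$$

*Step 5: the shared coordinates.* The function $\det D_i(s)=\det(I+J_s^2B_i)$ is a polynomial in $s$ with bounded degree and coefficients, and it is bounded away from zero on $[0,s_0]$. Hence the first two derivatives of $V_i$ are bounded there by $C$.

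Along a line $X+tF$ we have $\dot G=(FX'+XF')/m$ and $\ddot G=2FF'/m$. In an eigenbasis of $G$, the Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives
$$
\frac{d^2}{dt^2}\operatorname{tr}V_i(G)=\operatorname{tr}\big[V_i'(G)\ddot G\big]+\sum_{k,l}\frac{V_i'(s_k)-V_i'(s_l)}{s_k-s_l}\,\dot G_{kl}^2,
$$
where $V_i'$ is the derivative and the quotient is read as $V_i''(s_l)$ when $s_k=s_l$. On $\mathcal B$ we have $\|X\|^2\le s_0m$, so this expression is at most $C\|F\|_F^2/m$ in absolute value.

Put $\psi(X)=\operatorname{tr}(V_1-V_0)(G)$. On $\mathcal B$,
$$
\|\nabla\psi\|_F^2=\frac4{m^2}\big\|(V_1'-V_0')(G)X\big\|_F^2\le \frac{Cn}m .
$$
For $t\in[0,1]$, let $\sigma_t$ be the law on $\mathcal B$ with potential $\frac12\|X\|_F^2+q\operatorname{tr}V_0(G)+t\psi$. By (c), $\sigma_0$ and $\sigma_1$ are the laws of $X$ under $\mathbb Q_0$ and $\mathbb Q_1$.

The Hessian of this potential is at least $(1-Cq/m)I\succeq I/2$, because $q/m\le\eta_0^2$. By (F3), $\operatorname{Var}_{\sigma_t}\psi\le Cn/m$. For every event $E$ we have $\frac d{dt}\sigma_t(E)=-\operatorname{Cov}_{\sigma_t}(\mathbf 1_E,\psi)$. Hence
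$$
\mathrm{TV}(\sigma_0,\sigma_1)\le C\tau. \tag{A.9}
$$

*Step 6: the exclusive coordinates.* Let $|s-1|\le\eta$ and $z=1-1/s$, so that $|z|\le2\eta$. With $e_1$ the first basis vector,
$$
D_i(s)=J_s\big(\Gamma_i^{-1}-zI+ze_1e_1'\big)J_s .
$$
The Sherman–Morrison formula and (A.4) give
$$
f_i(s)=\frac{g_i(z)}{1+zg_i(z)},\qquad g_i(z)=\big((\Gamma_i^{-1}-zI)^{-1}\big)_{11}=\sum_{k\ge1}z^{k-1}\int t^k\,d\mu_i(t).
$$
For small $\eta_0$ the series converges geometrically and $|zg_i(z)|\le1/2$. By Lemma 3(ii),
$$
|f_1(s)-f_0(s)|\le4|g_1(z)-g_0(z)|\le C\big(\eta|z|^{r-2}+|z|^{r-1}\big)\le C\eta^{r-1}.
$$
Also $f_0(s)\ge c$. Thus, when $\|G-I\|\le\eta$, the symmetric matrix $\Delta=f_1(G)f_0(G)^{-1}-I$ satisfies $\|\Delta\|\le C\eta^{r-1}\le1/2$.

Condition on such an $X$ and use (b). Under $\mathbb Q_0$, the matrix $f_0(G)^{-1/2}Y$ is standard Gaussian. Under $\mathbb Q_1$, the matrix $f_0(G)^{-1/2}YO'$ has the law in Lemma 1(iii), with $h$ the first column of $O$. The two conditional laws are therefore within total variation distance
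$$
2\|\Delta\|_F/\sqrt q\le C\eta^{r-1}\sqrt{n/q}.
$$
By (A.7) and (A.8), the remaining values of $X$ have $\mathbb Q_0$-probability at most $C\tau/\eta$. Together with (A.8), (A.9) and Step 2, this proves (A.3).

*Step 7: choice of the parameters.* Let $C$ be the constant in (A.3). Choose $H\ge1$ with $C/H\le\varepsilon/2$, and then $c_0\in(0,1)$ with $2H^2c_0^{1/r}\le\eta_0^2$. If $c_0m<1$, the first term of Eq. (1) is bounded and the claim is empty for small $c_*$. Otherwise put
$$
q=\min(Q,\lfloor c_0m\rfloor)\ge\tfrac{c_0}2\min(Q,m),\qquad n_0=q^{1/r}m^{1-1/r}\ge q .
$$
Suppose that $n\le c'n_0$ with $c'\le1$. Then $\tau^2\le2n_0/m\le2c_0^{1/r}$, so $\eta=H\tau$ is allowed in (A.3). Moreover,
$$
\eta^{2r-2}\,\frac nq\le(2H^2)^{r-1}\,\frac{c'n_0^{\,r}}{q\,m^{r-1}}=(2H^2)^{r-1}c' .
$$
For small $c'$, the right-hand side of (A.3) is at most $\varepsilon$. ∎

### A.3. Proof of Theorem 1(ii)

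Consider one group, with $q\ge1$ exclusive coordinates and covariance matrix $\Omega$. Since Eq. (1) is nondecreasing in $Q$, it suffices to construct a test for this group whose error probability is at most $\varepsilon/3$ both under $H_0$ and when $\ell(\Omega)\ge\rho$. We use a bounded number of disjoint batches of $\nu+1$ observations, with $\nu\ge cn$. Their sample covariance matrices satisfy the assumptions of Lemma 2.

**The case $q\le m$.** Put $A=P'p_r(\Omega)P$. Under $H_0$ we have $\Pi P=0$, so $\|A\|\le1$.

If $\ell(\Omega)\ge\rho$, choose a unit vector $h$ with $|\Pi Ph|^2\ge\rho$. Since $p_r\ge-1$ on $[a,b]$ and $p_r\ge p_r(\lambda)$ on $[\lambda,L]$,
$$
h'Ah\ge\rho\,\{1+p_r(\lambda)\}-1=2\rho/\rho_r-1 .
$$
Algorithm 1 therefore decides correctly whenever $\|\widehat A-A\|<\rho/\rho_r-1$, and this margin is a positive constant. Lemma 2, with $U=P$ and $d\le2m$, gives
$$
\mathbb E\|\widehat A-A\|\le C\Big(\sqrt{q/\nu}+\sqrt{q\,m^{r-1}/\nu^r}\Big).
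$$
The claim follows from Markov's inequality when $\nu$ is a large multiple of $q^{1/r}m^{1-1/r}$, which is at least $q$.

**The case $q>m$.** For a matrix $U$ with $K$ orthonormal columns, put
$$
\delta=\|UU'-\Pi\|,\qquad R=(I-UU')\Omega U,\qquad g=(\lambda-b)/2 .
$$
Since $\lambda\Pi\preceq\Omega\preceq bI+(L-b)\Pi$ and $\lambda_{\min}(U'\Pi U)=1-\delta^2$,
$$
\lambda(1-\delta^2)\le\lambda_{\min}(U'\Omega U)\le L-(L-b)\delta^2. \tag{A.10}
$$
The identity $(I-\Pi)\Omega\Pi=0$ and (F2) give, respectively,
$$
\|R\|\le2L\delta,\qquad\text{and}\qquad \|R\|\ge g\delta\ \text{ if }\ \lambda_{\min}(U'\Omega U)\ge b+g. \tag{A.11}
$$
Note also that $R'R=U'\Omega^2U-(U'\Omega U)^2$.

Take three batches, with sample covariance matrices $S_0,S_1,S_2$. Let $U$ consist of the $K$ leading eigenvectors of the shared $m\times m$ block of $S_0$, padded with zeros. Under $H_0$, the principal subspace is also the leading eigenspace of the shared block of $\Omega$, with eigengap at least $\lambda-b$. By (F1) and (F2), $\mathbb E\delta\le C\sqrt{m/\nu}$ for $\nu\ge m$. If instead $\ell(\Omega)\ge\rho$, then $U'P=0$ gives $\delta\ge\|\Pi P\|\ge\sqrt\rho$.

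By Lemma 2, applied conditionally on $U$,
$$
\mathbb E\|U'(S_1-\Omega)U\|\le\frac C{\sqrt\nu},\qquad 
\mathbb E\|U'(S_1S_2-\Omega^2)U\|\le C\Big(\frac1{\sqrt\nu}+\frac{\sqrt{m+q}}\nu\Big). \tag{A.12}
$$

If $\rho>\bar\rho$, then $L-(L-b)\rho<\lambda$. Reject when $\lambda_{\min}(U'S_1U)$ is below the midpoint of these two numbers. By (A.10), (A.12) and Markov's inequality, a large multiple of $m$ observations suffices.

If $\rho\le\bar\rho$, reject when
$$
\lambda_{\min}(U'S_1U)<b+\tfrac32g\qquad\text{or}\qquad\|U'S_1S_2U-(U'S_1U)^2\|>\tfrac12g^2\rho. \tag{A.13}
$$
When $\nu$ is a large multiple of $m+\sqrt q$, the errors in (A.12), and under $H_0$ also $\delta$, are below any prescribed positive constant with probability at least $1-\varepsilon/3$. On that event, (A.10) and (A.11) show that neither condition in (A.13) holds under $H_0$. If $\delta^2\ge\rho$, then (A.11) gives $\lambda_{\min}(U'\Omega U)<b+g$ or $\|R'R\|\ge g^2\rho$, so one of the conditions holds. ∎

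### A.4. Proofs of Theorems 2 and 3

For the lower bounds we use the reductions of Appendix A.2. The $K-1$ coordinates removed there add to the matrix of inner products an independent term with the same law under both hypotheses. We may assume $n\le m/2$.

*Proof of Theorem 2.* Start from identity covariance matrices. Under $H_0$, insert the same hidden spike in the shared coordinates of both groups. By (A.2), the data are within $C\sqrt{n/m}$ of white noise.

Under the alternative, give $\mathcal Z$ a hidden spike in the shared coordinates, and let $\Omega_{\mathcal Y}=I+(\lambda-1)ee'$ for an exclusive coordinate vector $e$. Then $\ell(\Omega_{\mathcal Y})=1$.

Condition on the sample from $\mathcal Z$. Let $E$ be the subspace of the coordinate space of $\mathcal Y$ orthogonal to all embedded observations from $\mathcal Z$. It contains $e$ and has dimension at least $m-n$. Applying an orthogonal transformation of $E$ to the observations from $\mathcal Y$ changes no inner product. As far as inner products are concerned, we may therefore replace $e$ by a uniform unit vector in $E$.

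Applying (A.2) first to $\mathcal Y$ and then to $\mathcal Z$ shows that the law of the inner products is again within $C\sqrt{n/m}$ of its law under white noise. ∎

*Proof of Theorem 3.* (i) The new alternative contains $H_1(\rho)$, so the lower bound $\sqrt Q$ follows from Theorem 1. For the lower bound $m$, compare a common hidden spike with two spikes, one per group, along a uniform orthonormal pair of shared directions. Applying (A.2) to the second spike given the first, and then to the first, shows that the two laws are within $C\sqrt{n/m}$.

For the upper bound, compute $U$ from the first batch of $\mathcal Y$ and use the same shared directions in both groups. Apply (A.13), with $\rho/4$ in place of $\rho$, to each group. The analysis of that test did not use $q>m$. Under $H_0$, both groups have $\mathbb E\delta\le C\sqrt{m/\nu}$. Under the alternative, the triangle inequality for projectors gives $\delta\ge\sqrt\rho/2$ in at least one group. The argument following (A.13) completes the proof.

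(ii) Give the first $K-1$ shared coordinates variance $\kappa^2$ instead of $\lambda$. Let one exclusive coordinate of $\mathcal Y$ have variance $\kappa$ and all remaining coordinates variance one, all independent. Under $H_0$, insert in the remaining shared coordinates of both groups a common hidden spike with eigenvalue $\kappa^2$. Under the alternative, insert it in $\mathcal Z$ only, so that $\ell(\Omega_{\mathcal Y})=1$.

All these matrices satisfy the ratio condition. By Lemma 1(ii), each of the two laws is within $C\sqrt{n/m}$ of the law without the hidden spike, where $C$ depends only on $\kappa$ and $K$. ∎
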